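# Stability of Normalized Transformers for All Weights, and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of layer normalization usually assume that the weights are random or bounded. We prove stability results that hold for all weights, and hence for trained Transformers however they were trained. They rest on one geometric fact: a sublayer that reads normalized inputs moves each ray rigidly, so it maps a ball onto a Kakeya set. For inputs with a bounded density, we deduce that bounded hidden states cannot concentrate, with a sharp exponent in the depth. Two results follow for every fixed architecture. On classification tasks with label noise, a Pre-LN model can approach the Bayes risk only if its hidden states diverge. Under Peri-LN, gradients on typical inputs neither explode nor vanish, uniformly over all attention and feedforward weights. The worst case is doubly exponential in depth, even with scaled residual steps. Finally, we let the width grow. Two sublayers then approximate any tokenwise map with bounded hidden states, by a construction using Nikodym sets. Non-concentration survives for sublayers with polynomially bounded Lipschitz constants if and only if the discretized Kakeya conjecture holds in every dimension.

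## I. Introduction

Whether a Transformer trains stably depends strongly on where it normalizes its hidden states. Post-LN normalizes after each residual addition. Pre-LN normalizes only what a module reads, and Peri-LN also normalizes what it writes. Trained Pre-LN models develop very large hidden states, while Peri-LN models are reported to have milder hidden states and gradients [2], [3].

Kan et al. [1] proposed to explain this difference for *trained* models. They argued that optimal Pre-LN solutions are unbounded and that Peri-LN gradients are stable. Their analysis leaves the strong form of both claims open. They show that the Hamiltonian of the Pre-LN control problem is infinite, which permits large hidden states but does not force them. They also show that Peri-LN Jacobians are invariant under rescaling certain weights, which does not bound those Jacobians. Later Jacobian estimates depend on weight norms and give no lower bound, since the modules might cancel the skip connection [4].

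We show that normalization limits this cancellation, whatever the weights. The map $x\mapsto x+f(x/|x|)$ sends the ray in direction $u$ to a translate of that ray. The image of the unit ball therefore contains a unit segment in every direction. Erasing information means making this Kakeya set small, and a sublayer of fixed size cannot do so. It can only hide the information under larger hidden states. This gives a precise form to an informal hypothesis of Heimersheim and Turner [5].

Our results are the following.

- **Non-concentration.** After $L$ sublayers in dimension $d$, bounded hidden states lie in a set of relative volume $v$ with probability at most about $v^{d^{-L}}$, for all weights. The base $d$ is optimal (Theorem 1).
- **Forward stability.** On tasks with label noise, every sequence of Pre-LN models approaching the Bayes risk has diverging hidden states. Peri-LN with bounded gains has an error floor instead (Theorem 2).
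- **Backward stability.** Bounded hidden states imply upper and lower bounds on all interlayer Jacobians (Theorem 3). Of the three placements, only Peri-LN has such bounds uniformly over the module weights. Their doubly exponential growth in depth is unavoidable (Proposition 4).
- **Unbounded width.** With unrestricted modules, large hidden states are no longer necessary (Theorem 5). For polynomially steep modules, non-concentration is equivalent to the discretized Kakeya conjecture (Theorem 6).

Related work is discussed in Appendix A. Proofs are in Appendices B–F.

## II. Background and Setup

*a) Notation.* A hidden state is a matrix $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, with $d\ge2$. Put
$$N=dn,\qquad \|X\|=\max_j|x_j|,\qquad \hat x=x/|x|,\qquad U(X)=(\hat x_1,\dots,\hat x_n),$$
with $\hat0=0$. The symbol $|\cdot|$ denotes Euclidean norm or Lebesgue measure. Jacobians carry the Euclidean operator norm. Let $B_R=\{\|X\|\le R\}$ and $m_R(E)=|E\cap B_R|/|B_R|$.

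*b) Transformers.* A Pre-LN or Peri-LN Transformer with $D$ blocks has $L=2D$ sublayers of the form
$$X_{\ell+1}=T_\ell(X_\ell)=X_\ell+f_\ell(U(X_\ell)),\qquad 0\le \ell<L. \tag{1}$$
The function $f_\ell$ includes the input gain and bias, the attention or feedforward module, and the residual step $\Delta t$. Under Peri-LN it also includes the output normalization. If the entries of the output gains and biases are bounded by $\gamma_{\max}$ and $\beta_{\max}$, then, as in [1],
$$\|X_\ell\|\le \|X_0\|+L\,\Delta t\sqrt d\,(\gamma_{\max}+\beta_{\max}). \tag{2}$$

*c) Layer normalization.* Following [1], we omit the small constant in the denominator of the normalization. Equation (1) describes RMSNorm. Under LayerNorm, the centered states satisfy (1) in dimension $d-1$, and our estimates apply to them.

*d) Tame architectures.* A family of sublayers $f(U;\theta)$, $\theta\in\mathbb R^p$, is *tame* if it is definable in an o-minimal structure. Every family built from finitely many arithmetic operations, comparisons, square roots, exponentials and error functions is tame [6]. This covers softmax attention, masks, positional rotations, output normalization, and ReLU, GELU, SiLU and gated feedforward modules of fixed size.

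Until Section VI, all sublayers come from one tame family, which we may take to be closed under scalar multiples. Their weights are arbitrary. We use only the following consequences of $C^1$ cell decomposition and uniform finiteness [7, Chs. 3 and 7]. There is an integer $K\ge1$ such that, for every $\theta$, the function $f$ and the map $T(X)=X+f(U(X))$ satisfy:

- **(T1)** $f$ is $C^1$ on an open subset of $(S^{d-1})^n$ of full measure.
- **(T2)** Each fiber of $T$ has at most $K$ isolated points.
- **(T3)** On each line parallel to a coordinate axis, each level set of each coordinate of $T$ has at most $K$ isolated points.

*e) Inputs.* The input $X_0$ has a density bounded by $\rho$. Any embedded prompt perturbed by Gaussian or uniform noise qualifies. We write
$$\kappa_R=\rho\,|B_R|,\qquad \Omega_R=\Big\{\max_{0\le\ell\le L}\|X_\ell\|\le R\Big\}.$$
Throughout, $q$ is any fixed real number with $q>d$.

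## III. Forward Stability of Transformers

### A. Bounded Hidden States Cannot Concentrate

An unnormalized residual layer erases its input by choosing $f(x)=-x$. Under (1), no choice of weights approximates this arbitrarily well with bounded hidden states.

**Theorem 1 (Non-concentration).** *For every depth $L$, all weights, every $R>0$ and every Borel set $E$,*
$$\mathbb P(\Omega_R,\ X_L\in E)\le C_0\,\kappa_R\,m_R(E)^{q^{-L}},\qquad C_0=K^{\frac1{q-1}}\Big(\frac{2d(q-1)}{q-d}\Big)^{n}. \tag{3}$$
*The base $d$ is optimal. For $n=1$ there is a tame sublayer whose $L$-fold iterate violates (3), whatever the constant, for every exponent larger than $d^{-L}$.*

The size of the modules affects only the constant in (3), and the depth affects only the exponent. Taking $E$ null and letting $R\to\infty$ shows that every hidden state has a density.

### B. Unbounded Growth of Pre-LN

Consider classification with finitely many labels. The logits are an arbitrary affine function of $U(X_L)$. This allows a final normalization, linear pooling and a trainable linear head of any rank. Let $\tilde p$ be their softmax and let $p$ be the conditional law of the label given $X_0$. The excess cross-entropy risk is
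$$\mathcal E=\mathbb E\,\mathrm{KL}(p\,\|\,\tilde p).$$
We make one assumption on the task.

**(A)** There are two sets of inputs, each of probability at least $\pi_0>0$, on which $p$ equals constant vectors $p_1\ne p_2$ with positive entries.

It holds for every nonconstant labeling rule with a small amount of symmetric label noise or label smoothing.

**Theorem 2 (Accuracy forces growth).** *Under (A), no weights and no head achieve $\mathcal E=0$. There are $c,\mathcal E_0>0$, independent of the depth, the weights and the head, such that $\mathcal E\le\mathcal E_0$ implies*
$$\mathbb P\Big(\max_\ell\|X_\ell\|>c\,\mathcal E^{-1/(4Nq^L)}\Big)\ge\frac{\pi_0}4. \tag{4}$$

For example, let the label be the sign of the first coordinate $x^{(1)}$ of the last token, flipped with probability $0.1$. Suppose both signs have positive probability. Take the Pre-LN sublayer $f(u)=Mu^{(1)}e_1$, set the other sublayers to zero, and use the log-odds $(\log9)\,\hat x_L^{(1)}$. As $M\to\infty$, the token's direction tends to $\operatorname{sign}(x^{(1)})e_1$, so $\mathcal E\to0$ by bounded convergence.

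For this task the infimum of the training objective is therefore the Bayes risk. It is not attained, and *every* minimizing sequence has diverging hidden states. This is the strong form of [1, Theorem 2]. By contrast, one Post-LN sublayer with the linear module $x\mapsto-x+x^{(1)}e_1$ attains the Bayes risk exactly.

### C. The Cost of Controlled Growth in Peri-LN

Suppose the inputs are bounded, so that (2) gives $\|X_\ell\|\le R$ almost surely. Theorem 2 then gives
$$\mathcal E\ge\min\big\{\mathcal E_0,\ (c/R)^{4Nq^L}\big\}$$
for all module weights. A Peri-LN model of fixed size can approach the Bayes risk only by letting its output gains or biases diverge.

## IV. Backward Stability of Transformers

For $k<\ell$, let $J_{k:\ell}=DT_{\ell-1}(X_{\ell-1})\cdots DT_k(X_k)$. For any loss $G$, backpropagation gives $\nabla_{X_k}G=J_{k:\ell}^\top\nabla_{X_\ell}G$. Bounds on $J_{k:\ell}$ and its inverse thus control exploding and vanishing gradients.

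**Theorem 3 (Forward stability implies backward stability).** *There is $C=C(d,n,q,K)$ such that the following holds for every depth, all weights, $R>0$ and $\tau\in(0,1)$. On $\Omega_R$, outside an event of probability at most $\tau$, every $J_{k:\ell}$ exists, is invertible, and satisfies*
$$\log\|J_{k:\ell}^{\pm1}\|\le C\,q^L\log\Big(2+\frac{L\kappa_R}{\tau}\Big). \tag{5}$$
*Suppose instead that the input law is arbitrary, and that independent noise with density at most $\rho$, supported in $B_R$, is added to the input and after each sublayer. Then (5) holds with $L$ in place of $q^L$.*

The theorem separates the three placements.

*a) Peri-LN.* For bounded inputs, (2) supplies a value of $R$ with $\mathbb P(\Omega_R)=1$. Hence (5) holds with probability at least $1-\tau$, uniformly over all attention and feedforward weights. No lower bound on the denominator of the output normalization is needed.

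*b) Pre-LN.* The sublayer $x+M\hat x$ has Jacobian norm $1+M/|x|$, so there is no uniform bound. At fixed size, however, (5) bounds the Jacobians and their inverses by a power of $R$. Growth of the hidden states is the only way for a uniform bound to fail.

*c) Post-LN.* Let $e$ be a normalized vector. The module $x\mapsto e-x$ sends every input to $e$, with zero Jacobian. A second module $x\mapsto M(x-e)$ keeps the state at $e$ and gives Jacobian norm $1+M$. Both bounds fail on every input, although the hidden states are bounded.

## V. Scaled Residual Steps

The bound (5) on $\|J_{k:\ell}^{\pm1}\|$ is doubly exponential in depth. Bounded weights and the small residual steps proposed in [1] do not remove this dependence.

**Proposition 4.** *Let $d$ be even, $\|X_0\|\le R_0$, $h=\Delta t\sqrt{d/2}$, and $D=\lceil2R_0/h\rceil+k+2$ with $k\ge1$. There is a Peri-LN Transformer with $D$ blocks, feedforward width $2d$, weight entries in $\{0,\pm1\}$ and gains in $[0,1]$ such that, almost surely, one sublayer has Jacobian norm at least $2^{2^k-1}$ and another has a singular value at most $2^{1-2^k}$. The activation may be ReLU, GELU or SiLU.*

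If $R_0=\sqrt d$ and $\Delta t\ge6/D$, then $k\ge D/2-3$. The double exponential therefore occurs even with $\Delta t$ of order $1/D$. By Theorem 3, noise of any fixed size reduces the bound to $\exp(O(L\log L))$ for Peri-LN.

## VI. Unbounded Width

The control problem in [1] is non-parametric, so we now drop the restriction to modules of fixed size. The conclusion of Theorem 2 then fails.

**Theorem 5 (Two sublayers are universal).** *Let $d\ge3$, let $x_0$ have a density on the closed unit ball $B\subset\mathbb R^d$, and let $\varphi:B\to B$ be Borel. For every $\tau>0$ there are two Pre-LN feedforward sublayers, with any given continuous nonpolynomial activation, whose outputs $x_1,x_2$ satisfy*
$$\mathbb E|x_2-\varphi(x_0)|\le\tau,\qquad |x_1|,|x_2|\le5\ \text{ for all }x_0\in B.$$

Neither sublayer sees the norm of its input, and there is no spare coordinate in which to store it. The proof stores the missing information in a Nikodym set. With $\varphi(x)=\operatorname{sign}(x^{(1)})e_1$ and inputs in $B_1$, the task of Section III-B is solved to any accuracy with bounded hidden states.

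It remains to ask whether modules of polynomial steepness can do the same. Let $\sigma$ be the uniform probability measure on the sphere. We use the discretized Kakeya conjecture in the following form.

**$(\mathrm{Kak}_d)$** For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for all small $\delta$. Let $E$ be a union of $\delta$-grid cubes in the unit ball of $\mathbb R^d$. Let $\Theta$ be the set of directions in which some line meets $E$ in length at least $\delta^\eta$. If $\sigma(\Theta)\ge\delta^\eta$, then $|E|\ge\delta^\varepsilon$.

This statement follows from the Kakeya maximal conjecture and implies that Kakeya sets have full Hausdorff dimension; see [8]. It holds for $d=2$ [9] and $d=3$ [10, Theorem 1.2]. We know of no published proof for general $d$. Write $E^\delta$ for the Euclidean $\delta$-neighborhood of $E$.

**Theorem 6 (Equivalence with Kakeya).** *The following are equivalent.*

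1. *$(\mathrm{Kak}_d)$ holds for every $d\ge2$.*
2. *For all $d,n,L$ and $a\ge1$ there is $c>0$ such that the following holds for all small $\delta$. If $X_0$ is uniform on $B_1$, the $f_\ell$ are arbitrary $\delta^{-a}$-Lipschitz functions on $(S^{d-1})^n$, and $E\subset B_1$ is Borel with $|E^\delta|\le\delta^{1/a}$, then*
$$\mathbb P(\Omega_1,\ X_L\in E)\le\delta^c.$$
3. *Statement 2 holds for all $d$ and $a$ in the case $n=1$, $L=2$, $E=B_\delta$.*

*For given $d$ and $n$, statement 2 needs only $(\mathrm{Kak}_{dn})$.*

**Corollary 7.** *Assume (A) and $(\mathrm{Kak}_N)$. For every $L$ and $a$ there is $c>0$ such that, for small $\delta$, every model of any width with $\delta^{-a}$-Lipschitz sublayers and $\mathcal E\le\delta$ satisfies*
$$\mathbb P\big(\max_\ell\|X_\ell\|>\delta^{-c}\big)\ge\pi_0/4.$$

For one token in dimension three, this is unconditional. There the task of Section III-B can be solved with bounded hidden states, but only with superpolynomial Lipschitz constants.

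## VII. Discussion

Normalizing the input of a module limits how much of the residual stream it can erase. This forces accurate Pre-LN models to grow. It also prevents a Peri-LN model from moving its data onto the small set where the next Jacobian is singular or large.

The results have three limitations. They use exact normalization; with a positive constant in the denominator, a sufficiently steep module can read the norm. They need inputs with a density, or injected noise. Finally, the bounds are not numerically informative at practical depths, and Proposition 4 shows that any bound valid for all weights must be doubly exponential. The optimal base is $d$ for tame sublayers in Theorem 1. For standard modules of fixed size in even dimension, we locate the base in Theorem 3 only between $2$ and $d$.

## References

[1] K. Kan, X. Li, B. J. Zhang, T. Sahai, S. Osher, K. Kumar, M. A. Katsoulakis, "Stability of Transformers under layer normalization," arXiv:2510.09904, 2025.

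[2] J. Kim et al., "Peri-LN: Revisiting layer normalization in the Transformer architecture," arXiv:2502.02732, 2025.

[3] M. Sun, X. Chen, J. Z. Kolter, Z. Liu, "Massive activations in large language models," COLM, 2024.

[4] S. M. Emadi, "Exact attention sensitivity and the geometry of Transformer stability," arXiv:2602.18849, 2026.

[5] S. Heimersheim, A. Turner, "Residual stream norms grow exponentially over the forward pass," AI Alignment Forum, 2023.

[6] P. Speissegger, "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.* 508, 1999.

[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, 1998.

[8] J. Zahl, "A survey of the Kakeya conjecture, 2000–2025," arXiv:2512.09397.

[9] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.* 99, 1977.

[10] H. Wang, J. Zahl, "Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions," arXiv:2502.17655, 2025.

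[11] R. Xiong et al., "On layer normalization in the Transformer architecture," ICML, 2020.

[12] H. Gu, M. Tyrrell, T. Sahai, M. A. Katsoulakis, "Certifying residual architectures from their primitives: Growth exponents and criticality," arXiv:2607.14576, 2026.

[13] B. Köver, A. Butoi, A. Svete, M. Hahn, R. Cotterell, "Understanding the parameter space geometry of Transformers encoding Boolean functions," arXiv:2606.08768, 2026.

[14] H. Jiang, N. Haghtalab, "On surjectivity of neural networks: Can you elicit any behavior from your model?" arXiv:2508.19445, 2025.

[15] G. Nikolaou et al., "Language models are injective and hence invertible," arXiv:2510.15511, 2025.

[16] T. P. Shirodkar, P. J. Narayanan, "Algebraic dead directions in LayerNorm Transformers," arXiv:2606.19491, 2026.

[17] Y. Ni, Y. Guo, J. Luo, W. Wu, L. Huang, "Activation-adjacent layer normalization: Effects on approximation power," arXiv:2610.21527, 2026.

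[18] N. H. Katz, K. M. Rogers, "On the polynomial Wolff axioms," *Geom. Funct. Anal.* 28, 2018.

[19] Y. Fu, S. Gan, "On Kakeya maps with regularity assumptions," *Math. Res. Lett.*, 2023.

[20] A. Carbery, M. Christ, J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.* 12, 1999.

[21] K. J. Falconer, "Sets with prescribed projections and Nikodym sets," *Proc. London Math. Soc.* (3) 53, 1986.

[22] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[23] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks* 6, 1993.

## Appendix A: Related Work

Normalization placements have been compared at initialization [11] and empirically [2]. The closest analysis of trained models is [1]. Subsequent work bounds Jacobians by weight norms [4], classifies residual architectures by growth exponents [12], and controls the sensitivity of normalization after a random perturbation of the weights [13]. We are not aware of an earlier two-sided Jacobian bound that is uniform over the module weights.

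Pre-LN blocks are surjective [14], and Transformers are injective on discrete prompts for almost all weights [15]. Neither statement limits concentration uniformly in the weights. The non-collapse result of [16] assumes that the modules do not cancel the skip connection. Ni et al. [17] show that a large constant coordinate linearizes normalization, and that a single normalization without a skip connection needs a spare coordinate. Theorem 5 needs neither.

The combination of a polynomial Jacobian with a multiplicity bound in Appendix B comes from the Kakeya literature, in particular Katz and Rogers [18]; see also [19]. The polynomial integral there is an elementary sublevel set estimate of the kind studied in [20]. Nikodym sets, products of Kakeya configurations and generic projections are classical tools. To our knowledge, their connection with layer normalization is new.

## Appendix B: Properties of a Normalized Sublayer

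Dividing all states and all $f_\ell$ by $R$ preserves (1), the constant $K$ and the Jacobians. In Appendices B–D we use this to reduce estimates on $B_R$ to $R=1$. Write $m=m_1$ and
$$\Gamma=\Big(\frac{2d(q-1)}{q-d}\Big)^n.$$

**Lemma 8.** *If $f$ satisfies (T1), then $\int|\det DT|^{-1/(q-1)}\,dm\le\Gamma$.*

*Proof.* Write $x_j=r_ju_j$, and fix a point $U=(u_j)$ near which $f$ is $C^1$. Split $\mathbb R^N$ into the $n$ radial directions and their orthogonal complement. The derivative $DT$ fixes each radial direction, so it is block triangular. Its tangential block is $I+M\Lambda^{-1}$, where
$$\Lambda=\operatorname{diag}(r_1I_{d-1},\dots,r_nI_{d-1})$$
and $M$, the tangential part of $Df(U)$, does not depend on $r$. Thus
$$\det DT=\frac{P(r)}{\prod_jr_j^{d-1}},\qquad P(r)=\det(\Lambda+M).$$
The polynomial $P$ has degree at most $d-1$ in each variable. Its coefficient of $\prod_jr_j^{d-1}$ equals $1$, whatever $M$ is.

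Put $s=1/(q-1)$ and $\alpha=(d-1)s<1$. For every $z\in\mathbb C$,
$$\int_0^1|t-z|^{-\alpha}dt\le\frac2{1-\alpha}=\frac{2(q-1)}{q-d}=:b.$$
Let $P_1(r_1,\dots,r_{n-1})$ be the coefficient of $r_n^{d-1}$ in $P$. It has the same two properties as $P$, in one fewer variable, so it is nonzero almost everywhere. Where it is nonzero, factor $P=P_1\prod_{i=1}^{d-1}(r_n-z_i)$. Hölder's inequality gives
$$\int_0^1|P|^{-s}dr_n\le b\,|P_1|^{-s}.$$
By induction, $\int_{[0,1]^n}|P|^{-s}dr\le b^n$.

On $B_1$ we have $|\det DT|\ge|P|$ and $dm=\prod_j\big(d\,r_j^{d-1}\,dr_j\,d\sigma(u_j)\big)$. The integral in the lemma is therefore at most $(db)^n=\Gamma$. ∎

**Lemma 9.** *For every Borel $E\subset B_1$, the set $A=B_1\cap T^{-1}(E)$ satisfies*
$$m(A)/C_0\le\big(m(E)/C_0\big)^{1/q}.$$

*Proof.* By (T1) and Lemma 8, after removing a null set from $A$ we may assume that $T$ is a local $C^1$ diffeomorphism at each of its points. Each such point is isolated in its fiber. The area formula and (T2) give $\int_A|\det DT|\,dm\le Km(E)$. By Hölder's inequality,
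$$m(A)\le\Big(\int_A|\det DT|\,dm\Big)^{\frac1q}\Big(\int_A|\det DT|^{-\frac1{q-1}}dm\Big)^{\frac{q-1}q}\le\big(K\Gamma^{q-1}m(E)\big)^{1/q}.$$
Since $K\Gamma^{q-1}=C_0^{q-1}$, this is the claim. ∎

**Lemma 10.** *There is $C_1=C_1(d,n,q,K)\ge1$ such that, for each $t\ge1$, there is a Borel set $W\subset B_1$ with $m(W)\le C_1/t$ and the following property. If $X\in B_1\setminus W$ and $T(X)\in B_1$, then $T$ is $C^1$ near $X$ and $\|DT(X)^{\pm1}\|\le t^{N+q}$.*

*Proof.* Let $A$ be the set of points of $B_1\cap T^{-1}(B_1)$ near which $T$ is $C^1$. Fix coordinates $i,j$ and a line parallel to the $i$-th axis. On $A$, the coordinate $T^{(j)}$ takes values in $[-1,1]$. Points of the line where $\partial_iT^{(j)}\ne0$ are isolated in their level sets. By (T3) and the one-dimensional area formula, the integral of $|\partial_iT^{(j)}|$ over the part of the line in $A$ is at most $2K$.

Integrating over the lines and summing over $i,j$ gives
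$$\int_A\|DT\|\,dX\le N^22^NK.$$
Let $W$ consist of the null set of points of $B_1$ near which $T$ is not $C^1$, together with the points of $A$ where $\|DT\|>t$ or $|\det DT|<t^{1-q}$. Markov's inequality and Lemma 8 give $m(W)\le C_1/t$. On $A\setminus W$,
$$\|DT^{-1}\|\le\frac{\|DT\|^{N-1}}{|\det DT|}\le t^{N+q-2}.\qquad∎$$

## Appendix C: Forward Stability of Transformers

### Proof of Theorem 1

Take $R=1$. Define $E_L=E\cap B_1$ and $E_\ell=B_1\cap T_\ell^{-1}(E_{\ell+1})$. The event in (3) is $\{X_0\in E_0\}$, which has probability at most $\kappa_1m(E_0)$. Applying Lemma 9 $L$ times and using $C_0\ge1$ gives
$$m(E_0)\le C_0\big(m(E)/C_0\big)^{q^{-L}}\le C_0\,m(E)^{q^{-L}}.$$

For optimality, let $S$ be the cyclic shift of the coordinates of $\mathbb R^d$, and put
$$\nu(x)=|\det(x,Sx,\dots,S^{d-1}x)|^{1/d}.$$
This function is continuous and positively homogeneous of degree one, and $\nu(e_1)=1$. Since $S+tI$ commutes with $S$,
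$$\nu((S+tI)x)^d=|\det(S+tI)|\,\nu(x)^d=|1-(-t)^d|\,\nu(x)^d. \tag{6}$$
Define the semialgebraic sublayer $f(u)=(S-I)u/\nu(u)$, with $f(u)=0$ when $\nu(u)=0$.

Let $x=(1+t)y$ with $\nu(y)=1$ and $|t|\le\frac12$. Then $T(x)=(S+tI)y$. By (6), $T(x)=(1+t')y'$, where
$$\nu(y')=1,\qquad |t'|\le|t|^d,\qquad |y'|\le\frac{1+|t|}{1-|t'|}|y|.$$
Put
$$H(a,r)=\{(1+t)y:\ |t|\le a,\ \nu(y)=1,\ |y|\le r\}.$$
By homogeneity, $|H(a,r)|=\big((1+a)^d-(1-a)^d\big)V(r)$, where $0<V(r)<\infty$ for $r\ge2$.

Start in $H(a,2)$ with $a\le\frac12$. Then $|t_\ell|\le a^{d^\ell}$, so the product of the factors $(1+|t_\ell|)/(1-|t_{\ell+1}|)$ is bounded by an absolute constant. Hence there is an absolute $R$ such that the trajectory stays in $B_R$ and ends in $E=H(a^{d^L},R)$. For $X_0$ uniform on $B_R$, this event has probability at least $ca$, whereas $m_R(E)\le Ca^{d^L}$. Letting $a\to0$ rules out every exponent above $d^{-L}$. ∎

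### Proof of Theorem 2

Constants here depend only on the task, $\rho$, $d$, $n$, $q$ and $K$. Since $p_1\ne p_2$, some pair of labels has different log-odds $g_1\ne g_2$ under $p_1$ and $p_2$. The model's log-odds for this pair have the form
$$g=\langle w,U(X_L)\rangle+b.$$

By Markov's inequality, $\mathrm{KL}(p\|\tilde p)\le2\mathcal E/\pi_0$ outside an event of probability at most $\pi_0/2$. The two sets in (A) therefore have subsets $A_1,A_2$, each of probability at least $\pi_0/2$, on which Pinsker's inequality gives $\|\tilde p-p_i\|_1\le2\sqrt{\mathcal E/\pi_0}$. The entries of $p_i$ are positive. For $\mathcal E\le\mathcal E_0$ it follows that
$$|g-g_i|\le C\sqrt{\mathcal E}\le|g_1-g_2|/4\quad\text{on }A_i.$$
Since $|U|\le\sqrt n$, comparing a point of $A_1$ with a point of $A_2$ gives $|w|\ge|g_1-g_2|/(4\sqrt n)$. On $A_1$, the state $X_L$ thus lies in a cone
$$E=\{X:\ |\langle v,U(X)\rangle-b'|\le C\sqrt{\mathcal E}\},\qquad v=w/|w|. \tag{7}$$

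Some column of $v$ has norm at least $n^{-1/2}$. Under $m_R$, the token directions are independent and uniform. One coordinate of a uniform point of $S^{d-1}$ lies in an interval of length $t$ with probability at most $C\sqrt t$. Indeed, it has the arcsine law for $d=2$ and a bounded density for $d\ge3$. Conditioning on the other tokens gives $m_R(E)\le C\mathcal E^{1/4}$ for every $R$. Theorem 1 now yields
$$\mathbb P(\{X_0\in A_1\}\cap\Omega_R)\le CR^N\mathcal E^{1/(4q^L)}.$$

If $\mathcal E=0$, letting $R\to\infty$ contradicts $\mathbb P(X_0\in A_1)\ge\pi_0/2$. Otherwise take $R=c\,\mathcal E^{-1/(4Nq^L)}$ with $Cc^N\le\pi_0/4$. This gives (4). ∎

## Appendix D: Backward Stability of Transformers

### Proof of Theorem 3

Take $R=1$ and put
$$t_\ell=C_1(2+C_0L\kappa_1/\tau)^{q^\ell}.$$
Let $W_\ell$ be the set given by Lemma 10 for $T_\ell$ and $t_\ell$. Theorem 1, applied to the first $\ell$ sublayers, gives
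$$\mathbb P(\Omega_1,\ X_\ell\in W_\ell)\le C_0\kappa_1(C_1/t_\ell)^{q^{-\ell}}\le\tau/L.$$
On $\Omega_1$ and outside these $L$ events, every product of consecutive Jacobians satisfies
$$\log\|J^{\pm1}\|\le(N+q)\sum_{\ell<L}\log t_\ell\le Cq^L\log(2+L\kappa_1/\tau).$$

With injected noise, each $X_\ell$ has density at most $\rho$. On $\Omega_R$, both $X_\ell$ and $T_\ell(X_\ell)$ lie in $B_{2R}$. Apply Lemma 10 on $B_{2R}$ with the same value $t=2+C_1L\kappa_{2R}/\tau$ at every layer. Each exceptional event has probability at most $\tau/L$, and outside them $\log\|J^{\pm1}\|\le(N+q)L\log t$. Finally, $\kappa_{2R}=2^N\kappa_R$. ∎

### Proof of Proposition 4

Set the output gains of the attention sublayers and all biases to zero, and set the input gains to one. Each listed activation satisfies $\phi(v)-\phi(-v)=v$. A feedforward module of width $2d$ can therefore compute any linear map $A$, using the matrices $\binom{I}{-I}$ and $(A,-A)$.

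Let $Q$ be block diagonal with planar rotations by a right angle. Then $Qu\perp u$ and $|(Q-I)u|=\sqrt2$ for unit vectors $u$. In the first $D-2$ blocks, take $A=Q-I$ and output gain one. Each token evolves by
$$x'=x+h(Q-I)\hat x=(|x|-h)\hat x+hQ\hat x.$$
Put $s=\big||x|/h-1\big|$. Then
$$|x'|=h(1+s'),\qquad s'=\sqrt{1+s^2}-1.$$
We always have $s'\le s^2/2$, and $s'\le s-\frac12$ when $s\ge1$. Initially $0<s\le\max(1,R_0/h)$ almost surely. After $\lceil2R_0/h\rceil$ blocks we have $0<s\le1$. After $k$ more, $0<s\le2^{1-2^k}$.

In the last two blocks, take $A=-I$ and then $A=I$, both with output gain $1/\sqrt2$. The first is $x\mapsto x-h\hat x$. It has tangential singular values $s/(1+s)$ and leaves the token with norm $hs$. The second is $x\mapsto x+h\hat x$, whose tangential singular values at that point are $1+1/s$. ∎

## Appendix E: Universality from Nikodym Sets

We prove Theorem 5 using the following theorem of Nikodym and Falconer [21]. *For $k\ge2$, there is a Lebesgue null set $Z\subset\mathbb R^k$ such that every $v\in\mathbb R^k$ lies on a line contained in $Z\cup\{v\}$.*

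We may enlarge $Z$ to a Borel null set. By approximation in $L^1$, we may also assume that $\varphi$ is continuous.

*Step 1: sending all directions into a null set.* Take $k=d-1$, and let $\mathcal N\subset S^{d-1}$ be the image of $Z$ under $v\mapsto\pm(v,1)/|(v,1)|$. This is a Borel null set. Every $\theta$ off the equator lies on a great circle that is contained in $\mathcal N$ apart from finitely many points. There is thus a unit vector $e\perp\theta$ such that
$$\frac{r\theta+e}{\sqrt{1+r^2}}\in\mathcal N\quad\text{for almost every }r\in(0,1). \tag{8}$$
The set of such pairs $(\theta,e)$ is Borel. By the Jankov–von Neumann theorem [22, Theorem 18.1], it has a Lebesgue measurable selection. Changing the selection on a null set gives a Borel unit vector field $e(\theta)\perp\theta$ that satisfies (8) for almost every $\theta$.

*Step 2: recording the old direction.* Partition the sphere into finitely many Borel sets $Q_j$ of diameter at most $\eta$, and choose $\theta_j\in Q_j$. Take independent Haar-distributed rotations $O_j$. For $x=r\theta$, put
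$$e_j(\theta)=O_je(O_j^{-1}\theta),\qquad u_j(x)=\frac{r\theta+e_j(\theta)}{\sqrt{1+r^2}}.$$
By (8), $u_j(x)\in O_j\mathcal N$ for almost every $x$. For fixed $x$ and $i\ne j$, independence gives
$$\mathbb P\big(u_j(x)\in O_i\mathcal N\big)=\sigma(\mathcal N)=0.$$
By Fubini's theorem, we can fix the rotations so that $u_j(x)\notin O_i\mathcal N$ for almost every $x$ and all $i\ne j$.

Define $f_0=e_j$ on $Q_j$. For $x_0=r\theta$ we get $x_1=\sqrt{1+r^2}\,u$, where $u$ is a unit vector. Almost surely $u$ belongs to exactly one of the sets $O_j\mathcal N$, namely the one with $\theta\in Q_j$. The index $j$ is therefore a Borel function of $u$.

*Step 3: recovering the norm.* We have $\langle u,\theta\rangle=r/\sqrt{1+r^2}$, a bi-Lipschitz function of $r\in[0,1]$. Clip $\langle u,\theta_j\rangle$ to the range of this function and invert it. The result is a Borel function $\tilde r(u)\in[0,1]$ with $|\tilde r-r|\le C\eta$. Put
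$$f_1(u)=-\sqrt{1+\tilde r^2}\,u+\varphi(\tilde r\theta_j),$$
with $f_1=0$ where $j$ is undefined. Then $x_2=\varphi(\tilde r\theta_j)+O(\eta)$ almost surely. By uniform continuity, $|x_2-\varphi(x_0)|\le\tau/3$ when $\eta$ is small.

*Step 4: passing to feedforward modules.* We have $|f_0|=1$ and $|f_1|\le1+\sqrt2$. For any Borel probability measure on the sphere, a bounded Borel function is an $L^1$ limit of continuous functions with the same bound. Continuous functions on the sphere are uniform limits of feedforward modules [23].

First replace $f_1$ by a module $g_1$ with $|g_1|\le2.7$ that is within $\tau/3$ of $f_1$ in $L^1$ of the law of $u$. Then replace $f_0$ by modules bounded by $1.3$ that converge to $f_0$ in $L^1$ of the law of $\theta$. The map $y\mapsto y+g_1(\hat y)$ is continuous away from zero, and the limiting state $x_1$ has norm at least one. The outputs therefore converge in probability and, being bounded, in $L^1$. The total error is eventually at most $\tau$, and all states have norm at most $1+1.3+2.7=5$. ∎

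## Appendix F: Equivalence with the Kakeya Conjecture

### Proof of Theorem 6: 1 implies 2

Assume $(\mathrm{Kak}_N)$ and fix $a\ge1$. We first find $b>0$ such that, for small $\delta$, every sublayer $T$ and every $E\subset B_1$ with $|E^\delta|\le\delta^{1/a}$ satisfy
$$|B_2\cap T^{-1}(E^\delta)|\le\delta^b. \tag{9}$$
The union of the $\delta$-grid cubes meeting $E^\delta$ has volume at most $C|E^\delta|$. Shrink it by a constant factor to fit in the unit ball, and apply $(\mathrm{Kak}_N)$ with $\varepsilon=1/(2a)$. Outside a set of directions $\theta\in S^{N-1}$ of measure at most $\delta^\eta$, every line of direction $\theta$ meets $E^\delta$ in length at most $C\delta^\eta$. For $r>0$,
$$T(r\theta)=r\theta+f(U(\theta)),$$
so $T$ maps the ray in direction $\theta$ isometrically into such a line. Integration in polar coordinates gives (9) with $b=\eta/2$.

We now induct on $L$, for all $a$ simultaneously. The case $L=0$ is immediate. For the inductive step, put
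$$T=T_{L-1},\qquad F=B_1\cap T^{-1}(E),\qquad \delta'=\delta^{a+3}.$$
Suppose $X$ is within $\delta'$ of some $X'\in F$, and all tokens of $X$ have norm at least $2\delta$. The inequality $|\hat x-\hat y|\le2|x-y|/|x|$ gives
$$|T(X)-T(X')|\le\delta'+\delta^{-a}\delta'/\delta<\delta.$$
Thus $X\in B_2\cap T^{-1}(E^\delta)$. The points of $B_2$ with a token of norm below $2\delta$ have volume at most $C\delta^d$. By (9),
$$|F^{\delta'}|\le\delta^b+C\delta^d\le(\delta')^{1/a'}$$
for some $a'\ge a$ independent of $\delta$. The first $L-1$ sublayers are $(\delta')^{-a'}$-Lipschitz. The inductive hypothesis, applied to $F$ at scale $\delta'$, gives the result.

Statement 3 is a special case of statement 2.

### Proof of Theorem 6: 3 implies 1

Suppose $(\mathrm{Kak}_d)$ fails. Then there is $\varepsilon>0$ such that, for every $\eta>0$, there are arbitrarily small $\delta$ and sets $E$ with
$$|E|<\delta^\varepsilon,\qquad \sigma(\Theta)\ge\delta^\eta.$$
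Put $k=\lceil3/\varepsilon\rceil$ and $p=kd$. We contradict statement 3 in dimension $p$. Constants below depend only on $d$ and $k$.

*Step 1: compression.* A maximal $\delta$-separated subset $\{\theta_i\}$ of $\Theta$ has at least $c\delta^{\eta-d+1}$ points. For each $i$, parametrize a corresponding line as $b_i+r\theta_i$, with $|b_i|\le3$, so that it meets the unit ball only for $r\in[1,3]$. The caps $\{|\theta-\theta_i|\le\delta/4\}$ are $\delta/2$-separated. The function $b(\theta)$ that equals $b_i$ on the $i$-th cap is therefore $C/\delta$-Lipschitz on their union. The set
$$A_0=\bigcup_i\{r\theta:\ |\theta-\theta_i|\le\delta/4,\ b_i+r\theta_i\in E\}$$
has volume at least $c\delta^{2\eta}$. For $x\in A_0$, the point $x+b(\hat x)$ lies within $\delta$ of $E$.

*Step 2: taking a product.* Let $A=A_0^k\subset\mathbb R^p$, so that $|A|\ge c\delta^{2k\eta}$. On $A$, each of the $k$ components has norm in $[1,3]$. Their directions are thus Lipschitz functions of $\hat x\in S^{p-1}$. Apply $b$ to each component direction, then extend each coordinate to the sphere with the same Lipschitz constant and truncate. This gives a bounded $C/\delta$-Lipschitz function $g:S^{p-1}\to\mathbb R^p$.

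Let $Y$ be the set of centers of the cubes of $E^k$. Then $\#Y\le\delta^{3-p}$, and there is a Borel map $y:A\to Y$ with
$$|x+g(\hat x)-y(x)|\le C_2\delta. \tag{10}$$

*Step 3: choosing a new origin.* Choose $z$ uniformly in a fixed unit ball at distance $2$ from the ball of radius $\sqrt k$ about the origin, which contains $Y$. Put
$$v_y=\frac{y-z}{|y-z|},\qquad \lambda=\delta^{1/p}.$$
Call $y\in Y$ *bad* if some $y'\in Y$ has $|y-y'|>\lambda$ and $|v_y-v_{y'}|\le3C_2\delta$.

For such a pair, the triangle with vertices $z,y,y'$ has area at most $C\delta$. Hence $z$ lies within $C\delta/\lambda$ of the line through $y$ and $y'$. This has probability at most $C(\delta/\lambda)^{p-1}\le C\delta^{p-2}$. A union bound over $y'$ shows that each $y$ is bad with probability at most $C\delta$. For small $\delta$, we can therefore fix $z$ so that
$$A'=\{x\in A:\ y(x)\text{ is not bad}\}$$
has volume at least $|A|/2$.

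*Step 4: erasure.* Define
$$w_y(u)=\min\Big\{1,\Big(2-\frac{|u-v_y|}{C_2\delta}\Big)_+\Big\},\qquad f_0=g-z,\qquad f_1(u)=-\frac{\sum_yw_y(u)(y-z)}{\max\{1,\sum_yw_y(u)\}}.$$
Both sublayers are bounded by a constant. Their Lipschitz constants are at most $C\,\#Y/\delta\le\delta^{-p}=\lambda^{-p^2}$ for small $\delta$.

Let $x_0\in A'$ and $y=y(x_0)$. By (10) and $|y-z|\ge2$, the direction $u=\hat x_1$ satisfies $|u-v_y|\le C_2\delta$, so $w_y(u)=1$. Every $y'$ with $w_{y'}(u)>0$ has $|v_y-v_{y'}|\le3C_2\delta$, and hence $|y-y'|\le\lambda$. Thus $-f_1(u)$ is a convex combination of points within $\lambda$ of $y-z$. It follows that
$$|x_2|\le C_2\delta+\lambda\le2\lambda.$$

Divide the states and both sublayers by a constant, at least $2$, that puts these trajectories in the unit ball. For a uniform input,
$$\mathbb P(\Omega_1,\ X_2\in B_\lambda)\ge c\,\lambda^{2kp\eta}.$$
Statement 3, in dimension $p$ with $a=p^2$, bounds this probability by $\lambda^{c_*}$ for small $\lambda$. The exponent $c_*>0$ does not depend on $\eta$. Choosing $\eta<c_*/(2kp)$ and letting $\delta\to0$ gives a contradiction. ∎

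### Proof of Corollary 7

We may assume $a\ge5$. The proof of Theorem 2 gives a cone $E$ of the form (7), with $\delta$ in place of $\mathcal E$, such that $\mathbb P(X_L\in E)\ge\pi_0/2$. That part of the proof does not use tameness.

A point within $\delta$ of $E\cap B_1$ either has a token of norm at most $\sqrt\delta$, or lies in a cone of the same form with a larger constant. Hence, for small $\delta$,
$$|(E\cap B_1)^\delta|\le C\delta^{1/4}\le\delta^{1/a}.$$
Dividing the states by $R\ge1$ preserves $E$ and does not increase the Lipschitz constants of the $f_\ell$. Statement 2 of Theorem 6 therefore gives
$$\mathbb P(\Omega_R,\ X_L\in E)\le\kappa_R\,\delta^{c'}$$
for some $c'>0$. With $R=\delta^{-c'/(2N)}$, the right side is at most $\pi_0/4$ for small $\delta$. Thus $\mathbb P(\Omega_R^c)\ge\pi_0/4$. ∎
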